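# Splittings and global error bounds for extended vertical linear complementarity problems over open, invariant and extendable matrix classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computable error bounds for the extended vertical linear complementarity problem are usually proved for one matrix class at a time. We characterize the block matrices that can be drawn from any class of the following kind. The class is open and contains the identity. It is invariant under permutations within $p\ge1$ groups of indices, while $d\ge0$ further indices stay fixed. Its members extend to all larger group sizes, and any finitely many members of the same size form a block matrix with the row W-property. We prove that a block matrix comes from such a class if and only if its blocks have splittings $B+C$ that satisfy explicit dominance inequalities, where each row of $C$ is constant on each group. The number of weights in these inequalities depends only on $p$ and $d$, and their margin gives a global error bound. For $p=1$ and $d\le1$, which covers Dashnic–Zusmanovich and Dashnic–Zusmanovich-B blocks with a common index and scaling, one linear change of variables makes all blocks strictly diagonally dominant. This last conclusion fails for every other pair $(p,d)$.

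**MSC:** 15A45; 15B99; 65G50; 90C33

**Keywords:** Extended vertical linear complementarity problem; Row W-property; Error bound; Dashnic–Zusmanovich matrices; B-matrices; Hidden diagonal dominance

## 1 Introduction

Let $M=(M_0,\dots,M_k)$ and $q=(q_0,\dots,q_k)$, where $M_l\in\mathbb R^{n\times n}$ and $q_l\in\mathbb R^n$. The extended vertical linear complementarity problem EVLCP$(M,q)$ asks for a solution of

$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k)=0,$$

with the minimum taken in each component. The choice $M_0=I$, $q_0=0$ gives the vertical problem of Cottle and Dantzig [1], and for $k=1$ it gives the linear complementarity problem (LCP).

Gowda and Sznajder [2] showed that unique solvability for all $q$ is equivalent to the row W-property of $M$. Building on Chen and Xiang [3], Zhang, Chen and Xiu [4] obtained a global error bound under this property; see also Wu and Wang [5]. Its constant is a maximum of norms of inverses, so much subsequent work looks for classes in which the property and the constant can be read from the entries. Two constructions recur, both for the LCP and for the EVLCP. One imposes a form of diagonal dominance on each matrix. The other imposes it on the first term of a splitting $B^++C$, where $C$ has constant rows [6–9]. Zhao and Sun [10] apply the two constructions to Dashnic–Zusmanovich (DZ) and DZ-B matrices, in which one index has a special role. They need additional conditions linking the blocks, and they ask about further classes under suitable additional conditions.

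We address the converse question: which block matrices can such classes reach at all? We call a class *admissible* if it is open, contains $I$, is invariant under permutations within prescribed groups of indices, extends to all larger group sizes, and always produces the row W-property (Definition 1). No convexity, dominance or description by inequalities is assumed. We prove the following results.

- A block matrix comes from an admissible class if and only if it is *split dominant* (Theorem 3). Thus a splitting of B-type is forced by the four assumptions. With $p$ groups and $d$ distinguished indices, the inequalities involve $2^{p+d-1}(2p+d)$ weights, whatever $n$ and $k$ are. The weights may depend on the block matrix.
- Split dominance gives an entrywise error bound (Theorem 2). For DZ-B blocks with a common scaling and a positive off-diagonal entry in every row, it replaces the usual factor $n-1$ by a sharp factor that does not involve $n$ (Corollary 1).
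- With one group and at most one distinguished index, every such problem becomes strictly diagonally dominant after a change of variables with at most four parameters. For every other symmetry type, there are examples for which no linear change of variables achieves this (Theorem 4).

The closest earlier work concerns nonsingularity. Hoffman [11] treated dominance conditions as systems of linear inequalities on the rows. Carnicer, Goodman and Peña [12] studied the weakest such systems, exhibited the one that defines B-matrices, and classified those of order three. Diagonal dominance after a change of variables is the hidden dominance of Morris and Namiki [13]. We know of no published converse theorem for classes defined in all orders.

Section 2 contains the definitions and tools. Section 3 introduces split dominance and proves the error bound. Section 4 proves the converse, Section 5 treats hidden dominance, and Section 6 concludes.

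## 2 Preliminaries

We write $e$ for the vector of ones and $e_i$ for a unit vector. Rows of matrices are written as column vectors. A matrix $A$ is $SDD_+$ if $a_{ii}>\sum_{j\ne i}|a_{ij}|$ for all $i$. Equivalently,

$$\varepsilon_i(A\varepsilon)_i>0\quad\text{for all } i \text{ and all }\varepsilon\in\{\pm1\}^n.\tag{1}$$

The block matrix $M$ has the *row W-property* if

$$\min(M_0x,\dots,M_kx)\le0\le\max(M_0x,\dots,M_kx)\ \Longrightarrow\ x=0 .$$

A *mixture* of $M$ is a matrix whose $i$th row is, for each $i$, a convex combination of the $i$th rows of the blocks. The premise above says that $Ax=0$ for some mixture $A$. Hence the row W-property means that all mixtures are nonsingular.

**Theorem 1** ([2, 4, 5]) *If $M$ has the row W-property, then* EVLCP$(M,q)$ *has a unique solution $x^*$, and for all $x$,*

$$\|x-x^*\|_\infty\le\alpha_\infty(M)\|r(x)\|_\infty,\qquad \alpha_\infty(M):=\max\{\|A^{-1}\|_\infty: A\text{ is a mixture of }M\}.$$

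This is the form given in [5]. The constant in [4, 10] is a maximum over some of the mixtures, so our upper bounds apply to it as well.

Fix $p\ge1$ and $d\ge0$, and put $m=p+d$. The index set $N$ is divided into *cells* $N_1,\dots,N_m$. The first $p$ cells are *groups*, of sizes $\mathbf n=(n_1,\dots,n_p)$ with $n_\tau\ge1$, and their union is $G$. The other cells are singletons, and their union $H$ is the set of *distinguished indices*. Groups grow by appending indices, so $N(\mathbf n)\subseteq N(\mathbf n')$ when $\mathbf n\le\mathbf n'$.

Let $E\in\mathbb R^{n\times m}$ be the incidence matrix of the partition at the size under discussion. Thus $E^Tx$ lists the sums of $x$ over the cells. If a vector $f$ is indexed by cells or by groups, $f(j)$ denotes its component for the cell containing $j$.

**Definition 1** An *admissible class of type $(p,d)$* consists of a set $\mathcal C_{\mathbf n}$ of real matrices indexed by $N(\mathbf n)$ for each size $\mathbf n$, such that:

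- **(A1)** $\mathcal C_{\mathbf n}$ is open and contains $I$;
- **(A2)** $P\mathcal C_{\mathbf n}P^T=\mathcal C_{\mathbf n}$ for each permutation matrix $P$ that preserves every cell;
- **(A3)** if $\mathbf n\le\mathbf n'$, each member of $\mathcal C_{\mathbf n}$ is the principal submatrix on $N(\mathbf n)$ of some member of $\mathcal C_{\mathbf n'}$;
- **(A4)** each block matrix with all blocks in $\mathcal C_{\mathbf n}$ has the row W-property.

The classical splitting of a matrix $A$ is

$$A=B^++r^+e^T,\qquad r_i^+=\max\{0,a_{ij}:j\ne i\}.\tag{2}$$

**Example 1** Fix a positive value for each cell, and let $g$ be the vector taking these values on the cells. The classes

$$\{A: A\operatorname{diag}(g)\text{ is }SDD_+\}\qquad\text{and}\qquad\{A:B^+g>0\}$$

satisfy (A1) and (A2). For (A3), lengthen row $i$ by zeros in the first case and by copies of $r_i^+$ in the second, and append unit rows. The first class is closed under mixtures, which gives (A4). In the second class a mixture is $B+\rho e^T$, where $\rho\ge0$ and $B$ is a nonsingular M-matrix. Its determinant is $(1+e^TB^{-1}\rho)\det B>0$. So both classes are admissible.

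Type $(1,0)$ gives the $SDD_+$ matrices and the B-matrices. Type $(2,0)$ gives the $S$-SDD and SB-matrices with positive diagonal and a common scaling.

Type $(1,1)$ covers the setting of [10]. Indeed, with distinguished index $1$, the inequalities in [10, Proposition 1] say that any two blocks $A,A'$, possibly equal, satisfy

$$\frac{\sum_{h\ne1}|a_{1h}|}{a_{11}}\,|a'_{j1}|<a'_{jj}-\sum_{h\ne1,j}|a'_{jh}|\qquad(j\ne1).$$

One can then take $g=(\gamma,1,\dots,1)^T$, with $\gamma$ slightly larger than all the fractions on the left. For DZ-B blocks, apply this to the matrices $B^+$.

**Remark 1** An error bound must take into account the margins in these mixed inequalities. The blocks

$$M_0=\begin{pmatrix}1&-a\\0&1\end{pmatrix},\qquad M_1=\begin{pmatrix}1&0\\-a&1\end{pmatrix},\qquad 0<a<1,$$

satisfy the hypotheses of [10, Theorems 6 and 7], whose right-hand sides are below $4$. The first row of $M_0$ and the second row of $M_1$ form a matrix whose inverse has norm $1/(1-a)$. Those two estimates therefore fail as stated, and we do not use them.

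The next two lemmas use a convex hull argument familiar from Rohn's work on interval systems [14].

**Lemma 1** *Let $\delta\ge0$. If vectors $g^\eta\in\mathbb R^h$, $\eta\in\{\pm1\}^h$, satisfy $\eta_ig^\eta_i\ge\delta$ for all $i$, then their convex hull contains $[-\delta,\delta]^h$.*

*Proof* Given $f\in\mathbb R^h$, choose $\eta$ with $\eta_if_i=|f_i|$. Then $f^Tg^\eta\ge\delta\|f\|_1\ge f^Tx$ for every $x$ in the cube. So no point of the cube can be strictly separated from the hull. □

**Lemma 2** *Suppose that for each $\varepsilon\in\{\pm1\}^n$ there is $x^\varepsilon$ with $\varepsilon_i(M_lx^\varepsilon)_i\ge\delta>0$ for all $i,l$. Then $M$ has the row W-property, and $\alpha_\infty(M)\le\max_\varepsilon\|x^\varepsilon\|_\infty/\delta$.*

*Proof* Every mixture $A$ satisfies the same inequalities. By Lemma 1, the image under $A$ of the convex hull of the $x^\varepsilon$ contains $[-\delta,\delta]^n$. Both claims follow. □

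**Lemma 3** (Poincaré–Miranda; see [15]) *Let $f:[-1,1]^p\to\mathbb R^p$ be continuous. If $f_\tau(\theta)\ge0$ when $\theta_\tau=1$ and $f_\tau(\theta)\le0$ when $\theta_\tau=-1$, for every $\tau$, then $f$ has a zero.*

## 3 A global error bound for the EVLCP of split dominant matrices

**Definition 2** A *splitting* of a row $a\in\mathbb R^n$ is a pair $(b,z)\in\mathbb R^n\times\mathbb R^m$ with $a=b+Ez$ and $b_j=0$ for $j\in H$.

A *weight system* $(y,w)$ assigns to each $\eta\in\{\pm1\}^m$ vectors $y^\eta\in\mathbb R^m$ and $w^\eta\in\mathbb R^p$ such that

$$\eta_\tau y^\eta_\tau>0\ \ (1\le\tau\le m),\qquad w^\eta>0,\qquad y^{-\eta}=-y^\eta,\qquad w^{-\eta}=w^\eta .$$

Splitting all rows of a matrix writes it as $B+ZE^T$. Compared with (2), each row may now use a different constant, of either sign, on each group.

For $J\subseteq G$, let $\varepsilon^{\eta,J}$ be the sign vector $E\eta$ with its entries in $J$ reversed. Put

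$$x_j^{\eta,J}=\begin{cases}-\eta(j)w^\eta(j),&j\in J,\\ 0,&j\in G\setminus J,\\ y^\eta(j),&j\in H,\end{cases}\qquad F_i^{\eta,J}(b,z)=\varepsilon_i^{\eta,J}\bigl(b^Tx^{\eta,J}+z^Ty^\eta\bigr).\tag{3}$$

**Definition 3** A matrix is *split dominant* for $(y,w)$, with *margin* $\delta>0$, if for each $i$ its $i$th row has a splitting with $F_i^{\eta,J}(b,z)\ge\delta$ for all $\eta$ and $J$. The matrices that have some positive margin form the class $\mathcal K(y,w)$. A block matrix is split dominant if all its blocks lie in one such class.

The sets $J$ need not be enumerated. Put $c_j=\eta(i)\eta(j)w^\eta(j)b_j$ for $j\in G$. The minima of $F_i^{\eta,J}$ over $J\not\ni i$ and over $J\ni i$ are, respectively,

$$\begin{aligned}L_i^\eta&=\eta(i)z^Ty^\eta-\sum_{j\in G\setminus\{i\}}\max(c_j,0),\\ U_i^\eta&=c_i-\sum_{j\in G\setminus\{i\}}\max(-c_j,0)-\eta(i)z^Ty^\eta\qquad(i\in G).\end{aligned}\tag{4}$$

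These quantities do not change when $\eta$ is replaced by $-\eta$. For given splittings they are linear in $(y^\eta,w^\eta)$.

**Proposition 1** *Let $(y,w)$ be a weight system and $\varepsilon\in\{\pm1\}^n$. Let $\eta$ range over the $2^p$ patterns with $\eta(j)=\varepsilon_j$ for $j\in H$, and put $J_\eta=\{j\in G:\varepsilon_j\ne\eta(j)\}$. There are $\lambda_\eta\ge0$ with sum $1$ such that*

$$x^\varepsilon:=\sum_\eta\lambda_\eta x^{\eta,J_\eta}\quad\text{satisfies}\quad E^Tx^\varepsilon=\sum_\eta\lambda_\eta y^\eta.\tag{5}$$

*For every splitting $a=b+Ez$ and every $i$,*

$$\varepsilon_ia^Tx^\varepsilon=\sum_\eta\lambda_\eta F_i^{\eta,J_\eta}(b,z).\tag{6}$$

*Proof* The last $d$ components of $y^\eta-E^Tx^{\eta,J_\eta}$ vanish. For $\tau\le p$, its $\tau$th component is

$$y^\eta_\tau+\eta_\tau w^\eta_\tau|J_\eta\cap N_\tau|,$$

which has sign $\eta_\tau$. By Lemma 1 with $\delta=0$, some convex combination of these vectors is zero. This is (5). Identity (6) follows from $a^Tx^\varepsilon=b^Tx^\varepsilon+z^TE^Tx^\varepsilon$ and $\varepsilon^{\eta,J_\eta}=\varepsilon$. □

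**Theorem 2** *Let $M_0,\dots,M_k$ be split dominant for $(y,w)$ with margin $\delta$. Then $M$ has the row W-property, and*

$$\alpha_\infty(M)\le\frac\kappa\delta,\tag{7}$$

*where $\kappa$ is the largest of the numbers $w^\eta_\tau$ $(\tau\le p)$ and $|y^\eta_\tau|$ $(\tau>p)$.*

*Proof* By (6), the vectors in (5) satisfy the hypothesis of Lemma 2. By (3), their norms are at most $\kappa$. □

**Proposition 2** *The class $\mathcal K(y,w)$ is admissible. It is also closed under taking principal submatrices on smaller index sets $N(\mathbf n)$.*

*Proof* Openness and (A2) follow from the definition, and (A4) follows from Theorem 2.

Let $i\in N_\tau$. If $\tau>p$, split $e_i$ with $b=0$ and $z=e_\tau$, so that $L_i^\eta=|y^\eta_\tau|>0$. If $\tau\le p$, take $z=\zeta e_\tau$ and $b=e_i-Ez$, with $\zeta>0$. Then

$$L_i^\eta=\zeta|y^\eta_\tau|,\qquad U_i^\eta=w^\eta_\tau(1-\zeta n_\tau)-\zeta|y^\eta_\tau|.\tag{8}$$

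Both are positive for small $\zeta$. Hence $I\in\mathcal K(y,w)$.

For (A3), keep $z$, extend $b$ by zeros, and append unit rows. Finally, deleting indices of $G$ cannot decrease the quantities (4) for the remaining rows. □

The bound (7) contains neither $n$ nor $k$, although the margin may depend on them. For example, for fixed weights the margin given by (8) for an identity block is of order $1/n$. In the following situation no such loss occurs.

**Corollary 1** *Let $n\ge2$, and write $M_l=B_l^++r_l^+e^T$ as in* (2). *Suppose that $B_l^+(\gamma,1,\dots,1)^T\ge\beta e$ for all $l$, where $\beta,\gamma>0$. Suppose also that all entries of the vectors $r_l^+$ lie in $[r_{\min},r_{\max}]$, with $r_{\min}>0$. Then*

$$\alpha_\infty(M)\le\Bigl(1+\frac{r_{\max}}{r_{\min}}\Bigr)\frac{\max(1,\gamma)}\beta .$$

*Proof* Take $H=\{1\}$ and $G=\{2,\dots,n\}$, and list the group component first in vectors indexed by cells. Split row $i$ of a block with

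$$b_j=B^+_{ij}\ \ (j\ge2),\qquad z=(r_i^+,\ B^+_{i1}+r_i^+).$$

Put $c=\beta/(r_{\min}+r_{\max})$. For small $\zeta>0$, choose

$$w^\eta=1,\qquad y^{(1,1)}=(c-\zeta,\ \zeta),\qquad y^{(-1,1)}=(-\gamma-c,\ \gamma).$$

The corresponding values of $z^Ty^\eta$ are $cr_i^++\zeta B_{i1}^+$ and $\gamma B_{i1}^+-cr_i^+$. The off-diagonal entries of $B^+$ are nonpositive. Hence each quantity in (4) is at least

$$\min(cr_i^+,\ \beta-cr_i^+)-\zeta|B_{i1}^+|\ \ge\ cr_{\min}-\zeta|B_{i1}^+|.$$

Apply Theorem 2 and let $\zeta\to0$. □

**Example 2** Let every block equal $\beta I+\rho e^T$, where $\rho=(R,1,\dots,1)^T$ and $R\ge1$. Corollary 1 with $\gamma=1$ gives the bound $(1+R)/\beta$. By the Sherman–Morrison formula,

$$\alpha_\infty(M)=\frac1\beta\Bigl(1+\frac{(n-2)R}{\beta+R+n-1}\Bigr)\longrightarrow\frac{1+R}\beta\qquad(n\to\infty).$$

Thus the factor $1+r_{\max}/r_{\min}$ cannot be lowered uniformly in $n$.

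**Example 3** Let $n\ge3$ and $M_l=4I+3P_l+7ee^T$, where the $P_l$ are arbitrary permutation matrices with zero diagonal. The comparison matrices of $M_l$ and of $B_l^+$ have negative row sums. So neither $M_l$ nor $B_l^+$ is an H-matrix, and the blocks are neither DZ nor DZ-B.

Use type $(1,0)$ with $z=7$, $y^{1}=1/2$ and $w^{1}=1$. Both quantities in (4) equal $1/2$. Hence $\alpha_\infty(M)\le2$ for all $n$ and $k$.

## 4 Split dominance of all block matrices from admissible classes

Fix an admissible class $\mathcal C$. For $i\in N(\mathbf n)$, take the $i$th rows of all matrices in all $\mathcal C_{\mathbf n'}$ with $\mathbf n'\ge\mathbf n$, and restrict them to $N(\mathbf n)$. Let $\mathcal A_i(\mathbf n)$ be the convex hull of these restrictions.

The set $\mathcal A_i(\mathbf n)$ is open and contains $e_i$. A cell-preserving permutation $\pi$ maps $\mathcal A_i(\mathbf n)$ onto $\mathcal A_{\pi(i)}(\mathbf n)$. By (A3), restriction maps $\mathcal A_i(\mathbf n')$ onto $\mathcal A_i(\mathbf n)$.

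The first proposition is the standard separation argument for independent convex sets; compare [11, 12, 16].

**Proposition 3** *A matrix whose $i$th row lies in $\mathcal A_i(\mathbf n)$ for every $i$ is nonsingular. For each $\varepsilon\in\{\pm1\}^n$, there is $x$ such that*

$$\varepsilon_ia^Tx>0\qquad\text{for all } i\text{ and all }a\in\mathcal A_i(\mathbf n),\tag{9}$$

*and $x_j$ depends only on $\varepsilon_j$ and the cell of $j$. In particular, $\varepsilon_jx_j>0$.*

*Proof* The given rows are obtained from finitely many members of $\mathcal C$. Extend these members to a common size. Form the same convex combinations in the rows indexed by $N(\mathbf n)$, and use unit rows elsewhere. The result is a mixture of members of $\mathcal C$, so it is nonsingular. Its determinant equals that of the given matrix.

It follows that the open convex set $\operatorname{conv}\bigcup_i\varepsilon_i\mathcal A_i(\mathbf n)$ does not contain $0$. Separation gives (9). Now average $x$ over the cell-preserving permutations that fix $\varepsilon$. The last claim is (9) with $a=e_i$. □

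Call a splitting $(b,z)$ of size $\mathbf n$ *stable at $i$* if, for every $\mathbf n'\ge\mathbf n$, the row $b+Ez$ of size $\mathbf n'$ lies in the closure of $\mathcal A_i(\mathbf n')$. Here $b$ is extended by zeros. We obtain stable splittings by extending and averaging, as in proofs of de Finetti-type theorems.

**Proposition 4** *Every $a\in\mathcal A_i(\mathbf n)$ has a splitting that is stable at $i$. Stability at $i$ is preserved when the entries $b_j$, $j\ne i$, are multiplied by arbitrary factors in $[0,1]$.*

*Proof* For each integer $t\ge1$, extend $a$ to a row in $\mathcal A_i(\mathbf n+te)$. Average it over the permutations of the new indices within each group. The new entries in group $\tau$ then have a common value $z^{(t)}_\tau$.

We claim that these values are bounded in $t$. Restrict the averaged row to a row $a'\in\mathcal A_i(\mathbf n+e)$, and let $j$ be a new index. By openness, there is $\rho>0$, independent of $t$, such that $e_j+\zeta e_i\in\mathcal A_j(\mathbf n+e)$ for $|\zeta|\le\rho$. Apply Proposition 3 to the matrix with rows $a'$, $e_j+\zeta e_i$ and unit rows elsewhere. This gives $a_i-\zeta a'_j\ne0$ for all such $\zeta$, so $|a_j'|<|a_i|/\rho$.

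Take a limit point of $z^{(t)}$ as the first $p$ components of $z$. Take the distinguished entries of $a$ as the other components, and put $b=a-Ez$. At each fixed size, $b+Ez$ is a limit of restrictions of the averaged rows. Thus $(b,z)$ is stable.

For the second claim, let $j\in G\setminus\{i\}$. At any size, append one index to the group of $j$, exchange it with $j$, and delete the appended position. This replaces $b_j$ by zero, so that replacement preserves stability. The stable splittings form a convex set, which gives the claim. □

We next record the vectors in (9) in a form that does not depend on the size. Fix signs $\sigma_\tau$ for $\tau>p$. A *state* is a triple $\omega=(u,v,y)$ with $u,v\in\mathbb R^p$, $y\in\mathbb R^m$, and

$$u,v\ge0,\qquad\sigma_\tau y_\tau\ge0\ \ (\tau>p),\qquad\sum_{\tau\le p}(u_\tau+v_\tau)+\sum_{\tau>p}\sigma_\tau y_\tau=1.\tag{10}$$

For a sign vector $\varepsilon$ that agrees with $\sigma$ on $H$, put

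$$x(\omega,\varepsilon)_j=\begin{cases}u(j),&j\in G,\ \varepsilon_j=1,\\-v(j),&j\in G,\ \varepsilon_j=-1,\\ y(j),&j\in H.\end{cases}$$

Let $s\ge1$ be an integer. The state is *$s$-valid* if

$$\varepsilon_i\bigl(b^Tx(\omega,\varepsilon)+z^Ty\bigr)\ge0\tag{11}$$

for every size, every $i$, every splitting stable at $i$, and every such $\varepsilon$ that has at most $s$ entries of each sign in each group. The $s$-valid states form a closed convex set. Note that (11) does not require $y=E^Tx(\omega,\varepsilon)$.

**Proposition 5** *Let $(u,v,y)$ be $s$-valid. Suppose that $y\ne0$ and*

$$-sv_\tau\le y_\tau\le su_\tau\qquad(\tau\le p).\tag{12}$$

*Then $u>0$, $v>0$, and $y_\tau\ne0$ for $\tau>p$.*

*Proof* Take groups of size $2s$, and let $\varepsilon$ have $s$ entries of each sign in each group. We must show that $x=x(\omega,\varepsilon)$ has no zero entry.

By (12), there are $\lambda_j\in[0,1]$, equal to $1$ on $H$, such that $\tilde x=(\lambda_jx_j)_j$ satisfies $E^T\tilde x=y$. In particular, $\tilde x\ne0$.

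Suppose that $x_i=0$. We may then take $\lambda_i=1$. For small $\rho>0$, the row $a=e_i-\rho\varepsilon_i\tilde x$ belongs to $\mathcal A_i$. Let $(b,z)$ be a stable splitting of it. By Proposition 4, inequality (11) applies to $((\lambda_jb_j)_j,z)$. It gives

$$0\le\varepsilon_i(b^T\tilde x+z^Ty)=\varepsilon_ia^T\tilde x=-\rho\|\tilde x\|_2^2,$$

a contradiction. □

The next proposition is the central step. It produces a state whose sums are those of a vector of constant sign on each group, but which remains valid when signs are reversed.

**Proposition 6** *Let $s\ge1$ and $\eta\in\{\pm1\}^m$, and take $\sigma_\tau=\eta_\tau$ for $\tau>p$. There is an $s$-valid state such that, for $\tau\le p$,*

$$y_\tau=su_\tau\ \text{ if }\eta_\tau=1,\qquad y_\tau=-sv_\tau\ \text{ if }\eta_\tau=-1.\tag{13}$$

*For this state, either $y=0$, or $u,v>0$ and $\eta_\tau y_\tau>0$ for all $\tau\le m$.*

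*Proof* Let $t>s$ be an integer, and take groups of size $s+t$. For $\zeta\in\{\pm1\}^p$, consider a sign vector that agrees with $\sigma$ on $H$ and has, in group $\tau$, exactly $t$ entries $\zeta_\tau$ and $s$ entries $-\zeta_\tau$. Proposition 3 gives a vector $x$ for it. After scaling, the values of $x$ and the sums $y=E^Tx$ define a state $\omega^\zeta$.

This state is $s$-valid. Indeed, any $\varepsilon$ in (11) extends to a sign vector $\varepsilon'$ with the above counts. By permutation invariance, $x(\omega^\zeta,\varepsilon')$ satisfies (9) for $\varepsilon'$. The extended row $b+Ez$ lies in the closure of $\mathcal A_i$, so (11) follows.

Interpolate these states by

$$\omega(\theta)=\sum_\zeta\Bigl(\prod_{\tau\le p}\frac{1+\zeta_\tau\theta_\tau}2\Bigr)\omega^\zeta,\qquad\theta\in[-1,1]^p.$$

Each $\omega(\theta)$ is $s$-valid. On the face $\theta_\tau=1$ we have $y_\tau=tu_\tau-sv_\tau$. On the face $\theta_\tau=-1$ we have $y_\tau=su_\tau-tv_\tau$. Define

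$$\varphi_\tau=\begin{cases}\min(su_\tau,\ tu_\tau-sv_\tau),&\eta_\tau=1,\\ \max(-sv_\tau,\ su_\tau-tv_\tau),&\eta_\tau=-1.\end{cases}$$

In both cases $su_\tau-tv_\tau\le\varphi_\tau\le tu_\tau-sv_\tau$. Lemma 3, applied to the functions $y_\tau-\varphi_\tau$, gives an $s$-valid state with $y_\tau=\varphi_\tau$ for all $\tau\le p$.

This state satisfies (12). If $\eta_\tau=1$, then either $y_\tau=su_\tau$ or $(t-s)u_\tau<sv_\tau\le s$. If $\eta_\tau=-1$, then either $y_\tau=-sv_\tau$ or $(t-s)v_\tau<s$.

By (10) and (12), these states are bounded as $t\to\infty$. A limit point is $s$-valid and satisfies (12). For each $\tau\le p$, either (13) holds for the limit or the right-hand side of (13) is zero. If $y=0$, then (13) holds in both cases. If $y\ne0$, Proposition 5 excludes the second case and gives the stated strict signs. □

**Theorem 3** *Let $p\ge1$ and $d\ge0$, and let $M=(M_0,\dots,M_k)$ have blocks indexed by $N(\mathbf n)$. The following statements are equivalent.*

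(a) *Some admissible class of type $(p,d)$ contains $M_0,\dots,M_k$.*

(b) *There is a weight system $(y,w)$ such that $M_0,\dots,M_k\in\mathcal K(y,w)$.*

*In particular, the error bound* (7) *applies to every block matrix drawn from an admissible class.*

*Proof* Proposition 2 shows that (b) implies (a). Assume (a). By (A3) and the last assertion of Proposition 2, we may suppose that every group has at least two elements.

*Step 1: weak inequalities.* For each row $a$ of a block, in position $i$, choose a simplex in $\mathcal A_i(\mathbf n)$ with $a$ in its interior. Fix a stable splitting $(b,z)$ of each vertex, and put

$$z^{[s]}=z+\frac1sE^Tb .$$

There are finitely many vertices, and $z^{[s]}\to z$ as $s\to\infty$. Fix $s\ge\max_\tau n_\tau$ so large that each $a$ is still in the interior of the corresponding simplex with vertices $b+Ez^{[s]}$.

For each $\eta$ with $\eta_1=1$, take the state $\omega=(u,v,y)$ of Proposition 6, and put

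$$\bar y^\eta=y,\qquad w^\eta=u+v.$$

Write $\bar F$ for the expression (3) formed with $(\bar y,w)$. By (13), the $j$th entry of $x(\omega,\varepsilon^{\eta,J})$ is $\bar y^\eta(j)/s$ for $j\in G\setminus J$, and it is $\bar y^\eta(j)/s-\eta(j)w^\eta(j)$ for $j\in J$. Therefore (11) reads

$$\bar F_i^{\eta,J}(b,z^{[s]})\ge0\qquad(J\subseteq G).$$

Next apply Proposition 3 with groups of size $s$ and sign vector $E\eta$. Let $\hat y^\eta$ be the vector of cell sums of the resulting $x$. Then $\eta_\tau\hat y^\eta_\tau>0$ for all $\tau$, and $x_j=\hat y^\eta(j)/s$ on the groups. Stability gives

$$\eta(i)(z^{[s]})^T\hat y^\eta=\eta(i)(b+Ez)^Tx\ge0 .$$

Extend $\bar y$ and $\hat y$ to odd functions of $\eta$, and $w$ to an even function. Let $\Gamma_i$ be the convex cone of all splittings $(b,z)$ of size $\mathbf n$ that satisfy

$$\bar F_i^{\eta,J}(b,z)\ge0,\qquad\eta(i)z^T\hat y^\eta\ge0\qquad\text{for all }\eta,J.\tag{14}$$

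We have shown that the $i$th row of every block is an interior point of

$$\Gamma_i'=\{b+Ez:(b,z)\in\Gamma_i\}.$$

In particular:

($*$) *For each $i$, there is no group on which $b$ vanishes for all $(b,z)\in\Gamma_i$.*

Otherwise all rows in $\Gamma_i'$ would be constant on a group with at least two elements, and $\Gamma_i'$ would have empty interior.

*Step 2: degenerate patterns.* Call $\eta$ *degenerate* if $\bar y^\eta=0$. For all other patterns, Proposition 6 gives $w^\eta>0$ and $\eta_\tau\bar y^\eta_\tau>0$ for all $\tau$.

Let $\eta$ be degenerate. Then $w^\eta\ne0$ by (10). For $(b,z)\in\Gamma_i$ and $j\in G\setminus\{i\}$, the choice $J=\{j\}$ in (14) gives

$$\eta(i)\eta(j)w^\eta(j)b_j\le0.\tag{15}$$

If $i\in G$ and $w^\eta(i)=0$, the choice $J=\{i,j\}$ gives the reverse inequality. Then $b$ vanishes on every group with positive weight, contrary to ($*$). Hence $w^\eta>0$.

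Moreover, for $i\in N$ and $j\in G$, the product $\eta(i)\eta(j)$ is the same for all degenerate patterns. If it took both signs, then $i$ and $j$ would lie in different cells, and (15) would force $b$ to vanish on the group of $j$. This again contradicts ($*$).

*Step 3: strict inequalities.* When $\eta$ is degenerate, $\bar F_i^{\eta,\varnothing}$ is identically zero. We construct a splitting that satisfies all the other inequalities in (14) strictly.

Let $\eta^0$ be a degenerate pattern, or any pattern if none is degenerate. For $i\in N_\tau$ and small $\zeta>0$, put

$$z^*=e_\tau,\qquad b_j^*=-\zeta\eta^0(i)\eta^0(j)\ \ (j\in G\setminus\{i\}),\qquad b_i^*=1/\zeta\ \text{ if }i\in G.$$

Then $\eta(i)(z^*)^T\hat y^\eta>0$ for all $\eta$. By Step 2,

$$\bar F_i^{\eta,J}(b^*,z^*)=\begin{cases}w^\eta(i)/\zeta+O(1),&i\in J,\\ |\bar y^\eta_\tau|+O(\zeta),&i\notin J,\ \eta\text{ not degenerate},\\ \zeta\sum_{j\in J}w^\eta(j),&i\notin J,\ \eta\text{ degenerate}.\end{cases}$$

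So $(b^*,z^*)$ has the required property for small $\zeta$.

Let $a$ be the $i$th row of a block. By Step 1, $a-\rho(b^*+Ez^*)\in\Gamma'_i$ for small $\rho>0$. Take a splitting of this row in $\Gamma_i$ and add $\rho(b^*,z^*)$. We obtain a splitting of $a$ for which every inequality in (14) is strict, apart from the identically zero ones. Fix such a splitting for each row of each block.

Finally, put $y^\eta=\bar y^\eta+\mu\hat y^\eta$ with $\mu>0$. Then $(y,w)$ is a weight system. For degenerate $\eta$,

$$F_i^{\eta,\varnothing}(b,z)=\mu\,\eta(i)z^T\hat y^\eta>0.$$

The finitely many other quantities $F_i^{\eta,J}(b,z)$ remain positive when $\mu$ is small. This proves (b). □

## 5 Hidden diagonal dominance for classes of Dashnic–Zusmanovich type

Following the terminology of [13], call $M$ *hidden diagonally dominant* if there is one square matrix $T$ such that all $M_lT$ are $SDD_+$. The substitution $x=Tx'$ then turns the EVLCP into one with $SDD_+$ blocks.

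Let $\Pi$ be the diagonal matrix with ones on $G$ and zeros on $H$.

**Proposition 7** *Let $Y\in\mathbb R^{m\times m}$ be $SDD_+$, and take $y^\eta=\frac12Y\eta$ and $w^\eta=e$. Then*

$$W=\Pi+EY^{-1}E^T\tag{16}$$

*is nonsingular, and $\mathcal K(y,w)=\{AW:A\text{ is }SDD_+\}$.*

*Proof* By (1), $(y,w)$ is a weight system. From (3),

$$\Pi x^{\eta,J}+EY^{-1}y^\eta=\tfrac12\varepsilon^{\eta,J}.\tag{17}$$

Together with (5), this gives $Wx^\varepsilon=\varepsilon/2$ for every $\varepsilon$. Hence $W$ is nonsingular. If $X\in\mathcal K(y,w)$, then (6) gives $\varepsilon_i(XW^{-1}\varepsilon)_i>0$, so $XW^{-1}$ is $SDD_+$.

Conversely, let $f$ be the $i$th row of an $SDD_+$ matrix $A$. The $i$th row of $AW$ has the splitting $b=\Pi f$, $z=Y^{-T}E^Tf$. By (17) and (1),

$$F_i^{\eta,J}(b,z)=\tfrac12\varepsilon_i^{\eta,J}f^T\varepsilon^{\eta,J}>0. \qquad □$$

**Proposition 8** *For each of the types $(1,2)$ and $(2,0)$, there is a split dominant block matrix that is not hidden diagonally dominant.*

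*Proof* In each case we give a weight system and a finite list of rows, written as linear forms, for which the quantities (4) are nonnegative. The list is invariant under cell-preserving permutations. Place these rows in matrices $A_1,\dots,A_k$, fill unused positions with unit rows, and let $A_0=I$. Since $I\in\mathcal K(y,w)$ and (3) is linear in the splitting, the blocks $A_l+\theta I$ are split dominant for every $\theta>0$.

Suppose that a matrix $T_\theta$ makes all of them $SDD_+$, for each $\theta>0$. By averaging, we may assume that $T_\theta$ commutes with the cell-preserving permutations. Normalize $T_\theta$ and take a limit point as $\theta\to0$. We obtain $T\ne0$, commuting with these permutations, such that $x=T\varepsilon$ satisfies

$$\varepsilon_ia^Tx\ge0\tag{18}$$

for every $\varepsilon$ and every listed or unit row $a$ in position $i$. We show that this forces $T=0$.

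*Type $(1,2)$.* Let $H=\{1,2\}$ and $G=\{3,4\}$. Take $y^\eta=\eta$ and $w^\eta=w_{\eta(1)\eta(2)}$, where $w_{1}=1$ and $w_{-1}=2$. For $\sigma,\chi\in\{\pm1\}$ and $j\in G$, put

$$\ell_j^\sigma=2x_j/w_\sigma+(x_3+x_4).$$

The list is

$$\begin{array}{ll}\text{position }1:&x_1-\sigma x_2,\qquad 2x_1-\sigma x_2+\chi\ell_j^\sigma;\\ \text{position }2:&x_2-\sigma x_1;\\ \text{position }j:&\ell_j^\sigma+\chi(x_1+\sigma x_2)/2.\end{array}$$

In each splitting, $b$ comes from the term $2x_j/w_\sigma$. The two rows without this term clearly have $L\ge0$. For the other row in position $1$, we have $L=0$ if $\eta(1)\eta(2)=\sigma$. Otherwise $L$ is $2$ or $4-2w_{-\sigma}/w_\sigma$. For the row in position $j$, we have $\{L,U\}=\{0,2\}$ if $\eta(1)\eta(2)=\sigma$. Otherwise $L=1$ and $U=2w_{-\sigma}/w_\sigma-1$. All these numbers are nonnegative.

Apply (18) with $\sigma=\varepsilon_1\varepsilon_2$. The two rows without $\ell_j^\sigma$ give $\varepsilon_1x_1=\varepsilon_2x_2=:\xi$. The others give $\xi\ge|\ell_j^\sigma|$ and $\varepsilon_j\ell_j^\sigma\ge|\xi|$. Thus $\ell_j^\sigma=\varepsilon_j\xi$, that is,

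$$x_3-x_4=\frac{w_\sigma\xi}2(\varepsilon_3-\varepsilon_4),\qquad x_3+x_4=\frac{w_\sigma\xi}{2(1+w_\sigma)}(\varepsilon_3+\varepsilon_4).$$

Compare coefficients in the identity $\varepsilon_1(T\varepsilon)_1=\varepsilon_2(T\varepsilon)_2$. This gives $T_{13}=T_{14}=0$, so $\xi=\xi_\sigma$ depends only on $\sigma$. Since $x$ is linear in $\varepsilon$, both $w_\sigma\xi_\sigma$ and $w_\sigma\xi_\sigma/(1+w_\sigma)$ must be independent of $\sigma$. Hence $\xi_{1}=\xi_{-1}=0$, and $T=0$.

*Type $(2,0)$.* Let $n_1=n_2=14$. Take $y^\eta=\eta$, $w^{(1,1)}=(2,1)$ and $w^{(1,-1)}=(1,2)$. Put

$$\ell_\pm=\frac12\Bigl(\sum_{h\in N_1}x_h\pm\sum_{h\in N_2}x_h\Bigr).$$

For $i\in N_1$ and $j\in N_2$, use the following rows, with $z$ given by the term $\ell_\pm$.

| Position | Row | $(L,U)$ for $\eta=(1,1)$ | $(L,U)$ for $\eta=(1,-1)$ |
|---|---|---|---|
| $i$ | $x_i/2+\ell_+$ | $(1,0)$ | $(0,1/2)$ |
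| $i$ | $2x_i+x_j+\ell_+$ | $(0,3)$ | $(0,0)$ |
| $j$ | $x_j/2-\ell_-$ | $(0,1/2)$ | $(1,0)$ |
| $j$ | $2x_j-x_i-\ell_-$ | $(0,0)$ | $(0,3)$ |

By invariance, $T=\frac12\operatorname{diag}(Ef)+EXE^T$ for some $f\in\mathbb R^2$ and $X\in\mathbb R^{2\times2}$.

Let $\varepsilon$ have exactly one entry $-1$ in each group. On group $\tau$, the vector $x$ has thirteen entries $u_\tau$ and one entry $-v_\tau$, with $u_\tau+v_\tau=f_\tau$. The unit rows give $u_\tau,v_\tau\ge0$. The first two rows of the table give

$$\ell_+\le v_1/2,\qquad v_2\le2u_1+\ell_+ .$$

Since $2\ell_+=13(u_1+u_2)-v_1-v_2$, we obtain $13(u_1+u_2)\le2f_1+f_2$. Hence

$$f_2\le\tfrac12f_1+2(u_1+u_2)\le\tfrac12f_1+\tfrac2{13}(2f_1+f_2).$$

Now reverse all signs in the second group and use the last two rows. This gives the same inequality with $f_1$ and $f_2$ exchanged. Adding the two yields $\frac12(f_1+f_2)\le\frac6{13}(f_1+f_2)$, so $f=0$. The unit rows in (18) say that $T=EXE^T$ is weakly diagonally dominant. With groups of size $14$, this forces $X=0$. □

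**Theorem 4** (i) *A block matrix $M$ comes from an admissible class of type $(1,1)$, with distinguished index $1$, if and only if*

$$M_l=A_l\begin{pmatrix}z_{11}&z_{12}e^T\\ z_{21}e&I+z_{22}ee^T\end{pmatrix}\qquad(l=0,\dots,k)$$

*for some $SDD_+$ matrices $A_l$ and numbers $z_{11}>|z_{21}|$, $z_{22}>|z_{12}|$ that do not depend on $l$.*

(ii) *It comes from an admissible class of type $(1,0)$ if and only if $M_l=A_l(I+zee^T)$ for some $SDD_+$ matrices $A_l$ and one number $z>0$.*

(iii) *For every other type $(p,d)$ with $p\ge1$, some block matrix from an admissible class is not hidden diagonally dominant.*

*Proof* Let $p=1$ and $d\le1$. By Theorem 3, it suffices to describe the classes $\mathcal K(y,w)$. Dividing each pair $(y^\eta,w^\eta)$ by the number $w^\eta$ does not change the class, so assume $w^\eta=1$.

For $m\le2$, every odd map on $\{\pm1\}^m$ is linear. Thus $y^\eta=\frac12Y\eta$, and the sign conditions say exactly that $Y$ is $SDD_+$. Proposition 7 now applies. For $m=1$ it gives (ii). For $m=2$, the inverses of the $SDD_+$ matrices are exactly the matrices $(z_{ij})$ with $z_{11}>|z_{21}|$ and $z_{22}>|z_{12}|$. This gives (i).

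Every other type is obtained from $(1,2)$ or $(2,0)$ by adding cells, if necessary. Take the blocks $M_l$ of Proposition 8. Extend the weight system by $y^\eta_\tau=\eta_\tau$ on new cells and $w^\eta_\tau=1$ on new groups, letting the old components depend only on the old signs. The blocks $M_l\oplus I$ are then split dominant.

Suppose that all $(M_l\oplus I)T$ were $SDD_+$, and partition $T$ conformally. Schur complements of $SDD_+$ matrices are $SDD_+$. Hence all the matrices $M_l(T_{11}-T_{12}T_{22}^{-1}T_{21})$ would be $SDD_+$, contrary to the choice of $M$. This proves (iii). □

**Example 4** For every class in Theorem 4(i) and (ii), with $w^\eta=1$, the bound (7) is asymptotically attained. Let all blocks equal the matrix $W$ in (16). The proof of Proposition 7 gives margin $1/2$, so (7) reads $\alpha_\infty(M)\le2\kappa$.

Choose $\eta$ at which $\kappa$ is attained, and let $\varepsilon$ differ from $E\eta$ at exactly one index of $G$. The two patterns $\eta,\eta'$ in (5) satisfy

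$$\lambda_\eta(|y_1^\eta|+1)=\lambda_{\eta'}(|y_1^{\eta'}|+n_1-1).$$

Hence $\lambda_\eta\to1$ and $\|x^\varepsilon\|_\infty\to\kappa$ as $n_1\to\infty$. Since $W^{-1}\varepsilon=2x^\varepsilon$, we get $\alpha_\infty(M)\to2\kappa$.

## 6 Conclusions

Under assumptions (A1)–(A4), the search for further matrix classes with the row W-property has a complete answer: the block matrices that can be reached are exactly the split dominant ones, and Theorem 2 gives an error bound for each of them. DZ and DZ-B blocks with a common index and scaling belong to a single four-parameter family of hidden diagonally dominant classes. No admissible class with the same symmetry reaches beyond this family. A second distinguished index, or a second group, does give block matrices that are not hidden diagonally dominant.

Two questions remain. For given splittings the weights can be found by linear programming, but we have not determined the complexity of finding splittings and weights together. Also, criteria that depend on the order of the indices or on the zero pattern, such as the Nekrasov and weakly chained conditions, fall outside Definition 1 and would need a different converse theorem.

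## References

1. Cottle, R.W., Dantzig, G.B.: A generalization of the linear complementarity problem. J. Comb. Theory **8**, 79–90 (1970)
2. Gowda, M.S., Sznajder, R.: The generalized order linear complementarity problem. SIAM J. Matrix Anal. Appl. **15**, 779–795 (1994)
3. Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems. Math. Program. **106**, 513–525 (2006)
4. Zhang, C., Chen, X., Xiu, N.: Global error bounds for the extended vertical LCP. Comput. Optim. Appl. **42**, 335–352 (2009)
5. Wu, S., Wang, H.: New error bounds for the extended vertical LCP. arXiv:2202.13036 (2022)
6. Peña, J.M.: A class of P-matrices with applications to the localization of the eigenvalues of a real matrix. SIAM J. Matrix Anal. Appl. **22**, 1027–1037 (2001)
7. García-Esnaola, M., Peña, J.M.: Error bounds for linear complementarity problems for B-matrices. Appl. Math. Lett. **22**, 1071–1075 (2009)
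8. Dai, P.F., Li, Y.T., Lu, C.J.: Error bounds for linear complementarity problems for SB-matrices. Numer. Algorithms **61**, 121–139 (2012)
9. Wang, H., Zhang, H., Li, C.: Global error bounds for the extended vertical LCP of B-type matrices. Comput. Appl. Math. **40** (2021)
10. Zhao, Y., Sun, D.: Global error bounds of the extended vertical linear complementarity problems for Dashnic–Zusmanovich matrices and Dashnic–Zusmanovich-B matrices. J. Inequal. Appl. **2022**, 117 (2022)
11. Hoffman, A.J.: On the nonsingularity of real matrices. Math. Comp. **19**, 56–61 (1965)
12. Carnicer, J.M., Goodman, T.N.T., Peña, J.M.: Linear conditions for positive determinants. Linear Algebra Appl. **292**, 39–59 (1999)
13. Morris, W.D., Namiki, M.: Good hidden P-matrix sandwiches. Linear Algebra Appl. **426**, 325–341 (2007)
14. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126**, 39–78 (1989)
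15. Kulpa, W.: The Poincaré–Miranda theorem. Amer. Math. Monthly **104**, 545–550 (1997)
16. Bergold, H., Bertschinger, D., Grelier, N., Mulzer, W., Schnider, P.: Well-separation and hyperplane transversals in high dimensions. arXiv:2209.02319 (2022)
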